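# Approximate Inference of Lexicographic Preference Models and Its Limits

Claude

*Autonomous unpublished manuscript*

A greedy algorithm recovers a lexicographic rule from error-free preference data. For data with errors, its known guarantee is $m$ times the minimum number of reversals, where $m$ is the number of attributes. This paper improves that guarantee and determines how far it can be improved. For problems with ordered attributes and at most one nominal attribute, which has at most $2^{m^{1/3}}$ levels, it shows that: (i) a weighted greedy algorithm attains the ratio $m/(C\log m)$ in polynomial time, for every constant $C$ and all large $m$; (ii) under the randomized exponential time hypothesis, no polynomial-time algorithm attains a ratio $o(m/\log m)$, even if the data are a complete ranking and any additive utility function may be returned; and (iii) under the same hypothesis, the ratio $m^{1-\theta}$, for $0<\theta\le 1/2$, takes time $\exp(\Theta(m^\theta))$, up to polynomial factors. These lower bounds use the nominal attribute. For binary attributes alone, the hypothesis excludes the ratio $m/(\log m)^{O(\log\log m)}$. For satisficing rules, even error-free inference is NP-complete.

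*Key words:* lexicographic preferences; greedy algorithm; approximation algorithms; conjoint analysis; computational complexity

## 1. Introduction

A consumer with lexicographic preferences decides between two products by the most important attribute on which they differ. A traveler, for instance, might always take a nonstop flight when there is one, choose among the remaining flights by airline, and look at fares only within an airline. An analyst who observes the traveler's comparisons must infer the order of the attributes. For a nominal attribute such as the airline, the analyst must also infer the order of its levels.

Kohli and Jedidi (2007) characterize the linear utility functions that represent such rules and give a greedy algorithm for inferring them. Their Theorem 2 states that the algorithm reproduces a ranking of product profiles whenever some attribute ordering does. It gives no guarantee if a single comparison is in error.

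Schmitt and Martignon (2006) prove that, for $m$ binary attributes, the greedy algorithm makes at most $m$ times the minimum number of reversals, and that this order of growth is tight for the algorithm. They also show that no polynomial-time algorithm has a constant ratio unless P = NP. Yee et al. (2007) solve the problem exactly by a dynamic program that takes exponential time. Kohli et al. (2019) develop randomized algorithms whose performance bound depends on a fitted likelihood. To our knowledge, $m$ remains the best published worst-case ratio for the number of reversals.

The present paper extends the error-free recovery theorem to a family of guarantees for arbitrary data. We attach a weight to each attribute, run the greedy algorithm with several weight vectors, and keep the best rule. For ordered attributes, about $e^L$ runs give a ratio of about $m/L$. We then show that this exchange of time for accuracy is optimal, in the range stated in the abstract, when one nominal attribute with many levels is allowed. The lower bounds assume the randomized exponential time hypothesis. In particular, they identify $m/\log m$ as the exact order of the best polynomial-time ratio for this class of problems.

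We draw on several earlier ideas. Our search over weights is related to approximate brute-force search for subset problems, which is optimal in an oracle model (see Esmer et al. 2023). The difference here is that the cost of an attribute depends on its unknown position. The lower bounds use Marx's (2013) device of taking a conjunction over hash functions, which Guruswami et al. (2026) use to obtain a gap $n^{\Theta(1/k)}$ for monotone formulas with $n$ inputs and solutions of size $k$. We combine this device with dispersers, following Umans (1999), and with circuit composition, following Alekhnovich et al. (2001). Reductions from monotone circuits to linear inequalities appear in Eickmeyer et al. (2008).

**Organization of the Paper.** Section 2 describes the algorithm and its guarantee. Section 3 gives the lower bounds. Section 4 considers binary and satisficing lexicographic rules, and §5 concludes. All proofs are in the appendix.

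## 2. Inference from Data with Errors

Let there be $m$ attributes, and let attribute $k$ have $n_k$ levels. An attribute is *ordered* if the preference order of its levels is given, and *nominal* if that order must be inferred. A *rule* consists of an ordering of the attributes and a strict ordering of the levels of each nominal attribute.

The data are a list $\Omega$ of comparisons $\mathbf x\succ\mathbf x'$ between distinct profiles. Repetitions are allowed, and a rank ordering stands for the list of all its pairs. Let $N$ denote the length of the input. Logarithms are to base 2 unless written $\ln$.

A rule *reverses* $\mathbf x\succ\mathbf x'$ if it prefers $\mathbf x'$. Let $Z$ denote the number of reversals of a rule, and let $Z^*$ denote the minimum over all rules. An algorithm has *ratio* $r$ if it returns a rule with $Z\le rZ^*$. A randomized algorithm must do so with probability at least $2/3$. Because Kendall's tau equals $1-2Z/|\Omega|$, the same ratio applies to the shortfall of tau from one.

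For a set $S$ of attributes, let $\Omega(S)$ denote the comparisons that are tied on every attribute in $S$. Let $R_k(S)$ be the smallest number of comparisons in $\Omega(S)$ that attribute $k$ reverses, over its permitted level orderings. We use a polynomial-time routine that finds a level ordering with

$$\hat R_k(S)\le\alpha_kR_k(S) \tag{1}$$

reversals, where $\alpha_k\ge1$ is an integer.

We can take $\alpha_k=1$ for an ordered attribute. The same holds for a nominal attribute with $n_k\le\log N$, by dynamic programming over subsets of levels. For other nominal attributes, ordering the levels is a weighted feedback arc set problem on $n_k$ vertices. That problem has a polynomial-time approximation with ratio $\alpha_k=O(\log n_k\log\log n_k)$ (Seymour 1995, Even et al. 1998). Let

$$A=\sum_{k=1}^m\alpha_k,\qquad \alpha=\max_k\alpha_k .$$

A *run* of the weighted greedy algorithm takes positive weights $w_1,\dots,w_m$ and proceeds as follows.

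*Initialization step.* Set $S=\emptyset$.

*Recursion step.* Select an attribute $k\notin S$ that minimizes $\hat R_k(S)/(\alpha_kw_k)$. Append it to the rule, with the level ordering found in (1), and add it to $S$.

*Termination step.* Stop when $S$ contains every attribute.

With equal weights and exact level orderings, this is the algorithm of Kohli and Jedidi (2007).

**THEOREM 1.** *If $Z^*=0$, every run returns a rule with no reversals. For arbitrary data and every positive integer $L$:*

*(a) The best of at most $4^L$ runs, with weights chosen deterministically, satisfies*
$$Z\le 2\left(\frac AL+\alpha\right)Z^*. \tag{2}$$

*(b) The best of $\lceil 2(A+2)e^L\rceil$ runs, with weights chosen at random, satisfies*
$$Z\le\left(\frac{A+2}{L}+\alpha\right)Z^* \tag{3}$$
*with probability at least $2/3$.*

A small example shows why weights help. Take ordered binary attributes, and write a profile as the set of attributes on which it has the better level. Suppose the data contain $\{1\}\succ\{2\}$ three times, $\{2\}\succ\{1\}$ twice, and $\{2\}\succ\{j\}$ once for each $j=3,\dots,m$. The ordering $1,2,\dots,m$ is optimal and has two reversals. With equal weights, the algorithm first selects attributes $3,\dots,m$, at one reversal each, and ends with $m$ reversals. Raising $w_1$ from 1 to 3 gives the optimum.

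In general, a run does well if the weights are large on the attributes at which an optimal rule makes its reversals. Theorem 1 says that a short list of weight vectors contains such a vector.

We call a problem a *brand problem* if at most one attribute is nominal and that attribute has at most $2^{m^{1/3}}$ levels. This class includes all problems with only ordered attributes.

**COROLLARY 1.** *For brand problems with $m$ sufficiently large:*

*(a) For every constant $C>0$, a deterministic polynomial-time algorithm has ratio $m/(C\log m)$.*

*(b) For all constants $0<\theta\le1/2$ and $\gamma>1$, a randomized algorithm has ratio $m^{1-\theta}$ and running time $\exp(\gamma m^\theta)N^{O(1)}$.*

## 3. Limits on Approximation

We use the randomized forms of two hypotheses of Impagliazzo and Paturi (2001).

- The *randomized exponential time hypothesis* (rETH) says that, for some $s>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas on $n$ variables in time $O(2^{sn})$.
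- The *strong* form (rSETH) says that, for every $s<1$, the same is true for CNF formulas of some fixed clause width.

Our lower bounds also apply to a larger class of outputs. An *additive utility function* has the form $u(\mathbf x)=\sum_k u_k(x_k)$, with unrestricted part worths $u_k$. It makes an *error* on $\mathbf x\succ\mathbf x'$ if $u(\mathbf x)\le u(\mathbf x')$. By Theorem 1 of Kohli and Jedidi (2007), every rule is represented by such a function, and its reversals are that function's errors.

In Theorems 2 and 3, an algorithm may return any additive utility function with rational part worths of polynomial length. It has ratio $r$ if that function makes at most $rZ^*$ errors. Here $Z^*$ is still the minimum over lexicographic rules.

**THEOREM 2.** *Consider brand problems in which the data are a rank ordering of distinct profiles.*

*(a) Assume rETH. For every $d$ there is a constant $c$ such that no randomized algorithm with running time $O(N^d)$ has ratio $m/(c\log m)$ for all large $m$, even on problems with $N\le m^c$. In particular, no polynomial-time algorithm has ratio $o(m/\log m)$.*

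*(b) Assume rETH. There is a constant $\gamma>0$ such that, for each $0<\theta\le1/2$, no randomized algorithm with running time $\exp(\gamma m^\theta)N^{O(1)}$ has ratio $m^{1-\theta}$ for all large $m$. Under rSETH, this holds for every $\gamma<1/e$.*

Corollary 1(a) and Theorem 2(a) together settle the polynomial-time ratio for brand problems under rETH. Every constant multiple of $m/\log m$ can be attained, and nothing of smaller order can. Under rSETH, the two parts (b) place the best coefficient of $m^\theta$ in the exponent between $1/e$ and $1$.

The nominal attribute in Theorem 2 has more levels than the problem has attributes. The next theorem shows that without such an attribute, the possible further gain is at most quasi-polynomial in $\log m$.

**THEOREM 3.** *Assume rETH. There is a constant $C$ such that no randomized polynomial-time algorithm has ratio*
$$\frac{m}{(\log m)^{C\log\log m}}$$
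*for all large $m$, even if all attributes are binary and ordered and the data are a rank ordering of distinct profiles.*

## 4. Nonstandard Lexicographic Rules

A *binary* lexicographic rule treats each attribute level as a separate 0-1 attribute. Theorem 1 therefore applies to it, with $\alpha=1$ and with $A$ equal to the total number of levels.

A *satisficing* rule uses each attribute once, but may pool adjacent levels of an ordered attribute into indifference classes. Kohli and Jedidi (2007) state that their recovery theorem extends to these rules. Pooling, however, creates a difficulty. An attribute that is used early with pooled levels cannot separate those levels later.

**THEOREM 4.** *It is NP-complete to decide whether some satisficing lexicographic rule reproduces a given strict rank ordering of profiles. This holds even if every attribute is ordered and has at most three levels.*

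Thus, unless P = NP, neither the greedy algorithm nor any other polynomial-time algorithm has the error-free recovery property for satisficing rules.

## 5. Conclusion

Weighting the greedy algorithm preserves exact recovery from error-free data and improves its guarantee for data with errors. For brand problems, and assuming rETH, the resulting polynomial-time ratio has the best possible order. These are worst-case statements, and they do not predict performance on a particular survey.

Two questions remain open. The first is the exact order of the best ratio when all attributes are binary, which under rETH lies between $m/(\log m)^{O(\log\log m)}$ and $m/\log m$. The second is whether the factor $e$ between the exponents in Corollary 1(b) and Theorem 2(b) can be removed.

## Appendix. Proofs

### The Weighted Greedy Algorithm

Fix an optimal rule. Let $z_k$ be the number of its reversals that are decided by attribute $k$, so that $\sum_k z_k=Z^*$.

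**LEMMA 1.** *A run with weights $w_1,\dots,w_m$ satisfies*
$$Z\le\Big(\max_j\frac{z_j}{w_j}\Big)\sum_{k=1}^m\alpha_kw_k. \tag{A1}$$

PROOF. Let $\mu=\max_j z_j/w_j$. Consider a step at which $S$ has been selected, and let $j$ be the first attribute of the optimal rule that is not in $S$. All predecessors of $j$ in that rule belong to $S$. Every comparison in $\Omega(S)$ is therefore still tied when the optimal rule reaches $j$, and so $R_j(S)\le z_j$.

By (1), $\hat R_j(S)/(\alpha_jw_j)\le\mu$. Hence the selected attribute $k$ makes $\hat R_k(S)\le\mu\alpha_kw_k$ reversals. Summing over the steps gives (A1). □

PROOF OF THEOREM 1. If $Z^*=0$, then (A1) gives $Z=0$. Suppose $Z^*>0$.

(a) Form $L$ groups by assigning the attributes, one at a time, to a group whose current sum of $\alpha_k$ is smallest. Each group ends with a sum of at most $A/L+\alpha$.

For each vector $(t_1,\dots,t_L)$ of positive integers with $\sum_g t_g\le2L$, make one run in which all attributes in group $g$ have weight $t_g$. There are $\binom{2L}{L}\le4^L$ such vectors.

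Let $Z_g$ be the sum of $z_k$ over group $g$. One of the vectors is given by $t_g=\lfloor LZ_g/Z^*\rfloor+1$. For this vector,
$$\max_j\frac{z_j}{w_j}\le\frac{Z^*}{L},\qquad \sum_k\alpha_kw_k\le2L\Big(\frac AL+\alpha\Big).$$
Now (A1) gives (2).

(b) Draw the weights independently from the geometric distribution with
$$\Pr(w_k>i)=\Big(\frac A{A+1}\Big)^i,\qquad i=0,1,\dots,$$
which has mean $A+1$. Let $\lambda=LA/Z^*$, and let $E$ be the event that $w_k\ge\lambda z_k$ for every $k$. Then
$$\Pr(E)\ge\prod_k\Big(\frac A{A+1}\Big)^{\lambda z_k}=\Big(1+\frac1A\Big)^{-LA}\ge e^{-L}.$$

The geometric distribution is memoryless. Given $E$, each difference $w_k-\lambda z_k$ is therefore nonnegative and has mean at most $A+1$. By Markov's inequality,
$$\sum_k\alpha_k(w_k-\lambda z_k)\le A(A+2)$$
with conditional probability at least $1/(A+2)$. In that case (A1) gives
$$Z\le\frac{A(A+2)+\alpha\lambda Z^*}{\lambda}=\Big(\frac{A+2}{L}+\alpha\Big)Z^*.$$
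Each run thus succeeds with probability at least $e^{-L}/(A+2)$. All the runs fail with probability at most $e^{-2}<1/3$. □

PROOF OF COROLLARY 1. In a brand problem, $\alpha=O(m^{1/3}\log m)=o(m^{1/2})$ and $A\le m+\alpha$. For (a), use (2) with $L=\lceil3C\log m\rceil$, which requires $O(m^{6C})$ runs. For (b), use (3) with $L=\lceil\gamma m^\theta\rceil$. □

### Hashing and Encoding

Write $[V]=\{1,\dots,V\}$. The next lemma collects two standard facts. The first is the existence of random dispersers, and the second is hashing modulo primes (Fredman et al. 1984).

**LEMMA 2.** *Let $M,V\ge2$, $D=\lceil\ln(4M)\rceil$, and $P=V^2\lceil\log M\rceil$.*

*(a) Let $\Gamma(a,h)$, for $a\in[M]$ and $h\in[D]$, be uniform random elements of $[V]$, any $VD$ or fewer of which are independent. Write $\Gamma(a)=\{\Gamma(a,h):h\in[D]\}$. With probability at least $1-2^{-V}$, every $X\subseteq[V]$ with $|X|\le V/e$ contains $\Gamma(a)$ for fewer than $V$ values of $a$.*

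*(b) Any set of fewer than $V$ elements of $[M]$ has distinct residues modulo at least one of the first $P$ primes. These primes are at most $P^2$.*

PROOF. (a) A given $X$ contains the sets $\Gamma(a)$ of $V$ given elements with probability at most $e^{-DV}$. A union bound gives a failure probability of at most $2^VM^Ve^{-DV}\le2^{-V}$.

(b) There are fewer than $V^2$ differences between the elements, and each has at most $\log M$ prime divisors. The last assertion is a standard bound on the $P$th prime. □

A *monotone circuit* has AND and OR gates of arbitrary fan-in. An empty AND is true and an empty OR is false. A *formula* is a circuit in the form of a tree, with inputs allowed to label several leaves.

A circuit $F$ on $V$ inputs *accepts* $X\subseteq[V]$ if it is true when exactly the inputs in $X$ are true. Let $\operatorname{opt}(F)$ be the smallest size of an accepted set, or $\infty$ if there is none.

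**LEMMA 3.** *From a monotone circuit $F$ on $V$ inputs, one can construct in polynomial time a rank ordering of distinct profiles such that $Z^*\le\operatorname{opt}(F)$ and every additive utility function makes at least $\min\{V,\operatorname{opt}(F)\}$ errors. Moreover:*

*(a) If $F$ is a formula with no empty AND, the ranking can be given $V+3$ attributes, one nominal and the others ordered.*

*(b) If $F$ has $G$ gates, the ranking can be given between $V$ and $O(V+G)$ attributes, all binary and ordered.*

PROOF. We first construct a list of comparisons. It has one *soft* comparison for each input, and some *hard* comparisons, each repeated $V$ times. An error on a hard comparison already costs $V$. For the lower bound, we therefore need only consider utility functions that get all hard comparisons right.

(a) Convert $F$ into a directed acyclic network with terminals $v_{\rm in}$ and $v_{\rm out}$. An occurrence of input $j$ becomes an arc labeled $j$, and an empty OR becomes an unlabeled arc. Other OR gates join their subnetworks in series, and AND gates join them in parallel. By induction on the formula, $F$ accepts $X$ if and only if every path from $v_{\rm in}$ to $v_{\rm out}$ has an arc with a label in $X$.

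The nodes of the network are the levels of a nominal attribute, which we call the brand. There are also ordered binary attributes $0,1,\dots,V$. Write $(v,J)$ for the profile with brand $v$ and with the better level on exactly the attributes in $J$. The hard comparisons are
$$\begin{aligned}
(v,\{j\})&\succ(v',\{0\})&&\text{for each arc } v\to v' \text{ labeled } j,\\
(v,\emptyset)&\succ(v',\emptyset)&&\text{for each unlabeled arc } v\to v',\\
(v_{\rm out},\emptyset)&\succ(v_{\rm in},\emptyset).
\end{aligned}$$
The soft comparisons are $(v_{\rm in},\{0\})\succ(v_{\rm in},\{j\})$, for $j\in[V]$.

Suppose $F$ accepts $X$. Order the attributes as follows: those in $X$, then the brand, then attribute 0, then the rest. The attributes in $X$ correctly decide the comparisons for arcs with labels in $X$. The other arcs, together with the arc $v_{\rm out}\to v_{\rm in}$, form an acyclic graph. A topological ordering of the brands therefore decides all remaining hard comparisons correctly. Soft comparison $j$ is reversed exactly when $j\in X$. Thus $Z^*\le|X|$.

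Conversely, write an additive utility function, up to a constant, as $f(v)+\sum_{j\in J}\beta_j$. Let $X=\{j\in[V]:\beta_j\ge\beta_0\}$. The function errs on soft comparison $j$ for every $j\in X$. The hard comparisons imply $f(v)>f(v')$ on every arc that has no label in $X$. They also imply $f(v_{\rm out})>f(v_{\rm in})$. Hence no path between the terminals avoids the labels in $X$. So $F$ accepts $X$, and $|X|\ge\operatorname{opt}(F)$.

(b) A profile is now a set of nodes of the circuit, that is, of inputs and gates. For each node we include two ordered binary attributes, one that favors its presence and one that favors its absence. The soft comparisons are $\emptyset\succ\{j\}$, for each input $j$. The hard comparisons are:

- $\{v\}\succ\{g\}$, for each AND gate $g$ and each node $v$ that feeds it;
- $I_g\succ\{g\}$, for each OR gate $g$, where $I_g$ is the set of nodes that feed it;
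- $\{g_{\rm out}\}\succ\emptyset$, for the output gate.

Suppose $F$ accepts $X$, and evaluate the circuit on $X$. Begin the rule with the true nodes in topological order, favoring presence. Continue with the false nodes in reverse topological order, favoring absence. Put the unused attributes last.

Consider a hard comparison for a gate $g$. If its left side contains a true node, the first such node precedes $g$ and decides the comparison correctly. Otherwise $g$ is false, precedes every node on the left side, and decides the comparison correctly. The output comparison is also correct. Exactly $|X|$ soft comparisons are reversed.

Conversely, an additive utility function has the form $\sum_{v\in J}\beta_v$, up to a constant. Let $X$ be the set of inputs with $\beta_j>0$. Each of them causes an error on a soft comparison. If an AND gate has a positive coefficient, the hard comparisons force a positive coefficient on every node that feeds it. If an OR gate has a positive coefficient, they force one on some node that feeds it. By induction, every node with a positive coefficient is true on $X$. The output gate has a positive coefficient, and so $F$ accepts $X$.

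*Conversion to a ranking.* Number the comparisons in the list, counting repetitions. Give both profiles in the $i$th comparison the value $i$ on a new ordered attribute. In case (b), use the binary digits of $i$ as new attributes instead. Rank the profiles by decreasing $i$, and within each pair as the comparison prescribes.

A rule that begins with the new attributes, most significant first, makes no reversals between different pairs. Within a pair, the new attributes cancel in every additive utility function. Both bounds are therefore preserved. □

### The Lower Bound for Brand Problems

**LEMMA 4.** *Let $\phi$ be a CNF formula with $n$ variables and $q\ge1$ clauses, and let $n\le V\le2^n$. In randomized time $q^{O(1)}2^{O(\sqrt{n\log V})}$, one can construct a monotone formula $F$ on $V$ inputs, with no empty AND, such that:*

*(1) if $\phi$ is satisfiable, then $\operatorname{opt}(F)\le n\ln2+O(\sqrt n\log n)$;*

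*(2) if $\phi$ is unsatisfiable, then $\operatorname{opt}(F)>V/e$ with probability at least $1-2^{-V}$.*

PROOF. Divide the variables into $b=\lceil\sqrt{n/\log V}\rceil$ blocks, each of size at most $\lceil n/b\rceil$. A *piece* is an assignment to one block. Number the pieces $1,\dots,M$, where $M\le b2^{\lceil n/b\rceil}$, and let $i(a)$ be the block of piece $a$.

Take $D$ and $P$ as in Lemma 2, and draw all the values $\Gamma(a,h)$ independently. With inputs $y_1,\dots,y_V$, define
$$F=\bigwedge_{p}\ \bigvee_{(\rho_1,\dots,\rho_b)}\ \bigwedge_{K}\ \bigvee_{\substack{a\text{ satisfies }K\\ a\equiv\rho_{i(a)}\ (\mathrm{mod}\ p)}}\ \bigwedge_{j\in\Gamma(a)}y_j. \tag{A2}$$
Here $p$ ranges over the first $P$ primes, each $\rho_i$ ranges over the residues modulo $p$, and $K$ ranges over the clauses of $\phi$. A piece satisfies a clause if it makes one of its literals true.

The size of $F$ is $O(P^{2b+1}qMD)$. Since $P=V^{O(1)}$, this is
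$$q\,2^{O(b\log V+n/b)}=q\,2^{O(\sqrt{n\log V})}.$$

Suppose the pieces $a_1,\dots,a_b$ form a satisfying assignment, and let $X=\bigcup_i\Gamma(a_i)$. For each $p$, the choice $\rho_i=a_i\bmod p$ shows that $F$ accepts $X$. Also, because $b\le\sqrt n+1$,
$$|X|\le bD\le n\ln2+b(\ln b+4)=n\ln2+O(\sqrt n\log n).$$
This proves (1).

For (2), assume that the event in Lemma 2(a) holds, and suppose $F$ accepts a set $X$ with $|X|\le V/e$. Call a piece $a$ *covered* if $\Gamma(a)\subseteq X$. There are fewer than $V$ covered pieces. By Lemma 2(b), they have distinct residues modulo one of the primes $p$.

For this prime, some tuple $(\rho_1,\dots,\rho_b)$ makes the corresponding term of (A2) true. Each block $i$ has at most one covered piece congruent to $\rho_i$, and every clause is satisfied by one of these pieces. The pieces belong to different blocks, so they extend to a satisfying assignment of $\phi$. □

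PROOF OF THEOREM 2. Let $\phi$ have $n$ variables and fixed clause width, so that $q=n^{O(1)}$. Apply Lemmas 4 and 3(a). We obtain a ranking with $m=V+3$ attributes and length
$$N=2^{O(\sqrt{n\log V})}. \tag{A3}$$
The construction time obeys the same bound.

Run an algorithm with ratio $r$ on this ranking, and count the errors of its output. Declare $\phi$ satisfiable if there are at most $V/e$ errors. By the two lemmas, this decides satisfiability with bounded error, provided that
$$r\,\big(n\ln2+O(\sqrt n\log n)\big)\le V/e. \tag{A4}$$

(a) Let $s$ be the constant in rETH, and let $V=\lceil2^{\delta n}\rceil$ with $0<\delta<1$. By (A3), the whole procedure takes time $2^{O((d+1)\sqrt\delta\,n)}$. Choose $\delta$ so that this is $O(2^{sn})$.

By (A3) again, $N\le m^c$ for a constant $c$, which we may take to be at least $3/\delta$. For large $n$ the ranking is then a brand problem, and
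$$r=\frac m{c\log m}\le\frac m{3n}.$$
Since $(\ln2)/3<1/e$, condition (A4) holds for large $n$. This contradicts rETH.

(b) Fix $\eta>0$, and set
$$m=\Big\lceil\big((1+\eta)\,e\,n\ln2\big)^{1/\theta}\Big\rceil,\qquad V=m-3.$$
For $r=m^{1-\theta}$, the left side of (A4) equals $(1+o(1))\,m/(e(1+\eta))$. So (A4) holds for large $n$.

By (A3), $\log N=O(\sqrt{m^\theta\log m})$. This is both $o(n)$ and $o(m^{1/3})$, so the ranking is a brand problem. The total time is
$$\exp(\gamma m^\theta)\,2^{o(n)}=2^{(\gamma e(1+\eta)+o(1))n}.$$
If $\gamma<s/e$, a sufficiently small $\eta$ contradicts rETH. If $\gamma<1/e$, a sufficiently small $\eta$ gives an exponent below one that does not depend on the clause width, which contradicts rSETH. □

### The Lower Bound for Binary Attributes

Without a nominal attribute, each gate costs an attribute. We therefore need circuits that have few more gates than inputs. We first construct circuits of fixed polynomial size and then compose them.

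We use the standard conversion of a Boolean circuit into a monotone one by pushing negations to the inputs. The converted circuit has two input wires, called *rails*, for each bit, one for each value of the bit. It computes the original function when exactly the correct rails are true. Making further rails true cannot turn its output from true to false.

**LEMMA 5.** *There is an integer $c\ge1$ with the following property. Let $\phi$ be a 3-CNF formula with $n$ variables, where $n$ is sufficiently large, and let $V\ge n$ be a power of two. In randomized time $V^{O(1)}$, one can construct a monotone circuit $F_V$ with $V$ inputs and at most $V^c$ gates such that:*

*(1) if $\phi$ is satisfiable, then $\operatorname{opt}(F_V)\le n^2$;*

*(2) if $\phi$ is unsatisfiable, then $\operatorname{opt}(F_V)>V/e$ with probability at least $1-2^{-V}$.*

PROOF. Identify each bit string of length at most $n$ with an integer by prefixing a 1. The empty string is then 1, and appending a bit $\kappa$ to $a$ gives $2a+\kappa$. Use Lemma 2 with $M=2^{n+1}$, so that $D\le n$.

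To define $\Gamma$, take a field of characteristic two whose elements have $O(n+\log V)$ bits, large enough to encode all pairs $(a,h)$ and to have at least $V$ elements. Choose a random polynomial of degree less than $VD$ over this field. Let $\Gamma(a,h)$ be given by the first $\log V$ bits of its value at $(a,h)$. These values have the independence required in Lemma 2(a), and a Boolean circuit of size $V^{O(1)}$ computes them.

Given $X\subseteq[V]$, call a string *live* if $\Gamma(a)\subseteq X$ for each of its nonempty prefixes $a$. For each of the first $P$ primes $p$, we build a subcircuit with two kinds of gates:

- $G(i,\rho)$ is intended to say that some live string of length $i$ has residue $\rho$ modulo $p$.
- $Q(i,\rho,j,\kappa)$, for $j\le i$, is intended to say that some such string has $j$th bit $\kappa$.

Let $G(0,\rho)$ be true exactly when $\rho=1$. Given the gates for length $i$, consider a residue $\rho$ and a bit $\kappa$. Form rails for a string of length $i+1$ by using the gates $Q(i,\rho,\cdot,\cdot)$ for the first $i$ bits and constants encoding $\kappa$ for the last bit. Let $E_{h,v}$ be the converted circuit that tests whether $\Gamma(\cdot,h)=v$, applied to these rails. Set
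$$T(i,\rho,\kappa)=G(i,\rho)\wedge\bigwedge_{h\in[D]}\ \bigvee_{v\in[V]}(E_{h,v}\wedge y_v).$$

Let $G(i+1,\rho')$ be the OR of $T(i,\rho,\kappa)$ over all pairs $(\rho,\kappa)$ with $2\rho+\kappa\equiv\rho'\pmod p$. Let $Q(i+1,\rho',j,\kappa')$ be the OR, over the same pairs, of the AND of $T(i,\rho,\kappa)$ and the rail $(j,\kappa')$ formed for that pair.

The subcircuit for $p$ outputs the OR, over all $\rho$, of the AND of $G(n,\rho)$ and the converted circuit for $\phi$ applied to $Q(n,\rho,\cdot,\cdot)$. The circuit $F_V$ is the AND of these outputs over all $p$. Its size is polynomial in $V$, with an absolute exponent.

For (1), let $X$ be the union of $\Gamma(a)$ over the $n$ nonempty prefixes of a satisfying assignment. Then $|X|\le nD\le n^2$. Fix any $p$. By induction on length and by monotonicity, the gate $G$ and the correct rails $Q$ are true at the residue of each prefix. Thus $F_V$ accepts $X$.

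For (2), assume the event in Lemma 2(a), and let $|X|\le V/e$. There are fewer than $V$ nonempty live strings, so one of the primes $p$ gives them distinct residues. We claim that for this prime all gates $G$ and $Q$ have their intended values.

The claim holds for length 0. Suppose it holds for length $i$. If $G(i,\rho)$ is false, so is $T(i,\rho,\kappa)$. If it is true, the rails at $(i,\rho)$ encode exactly one live string $a$. Then $T(i,\rho,\kappa)$ is true if and only if the extension of $a$ by $\kappa$ is live. This proves the claim for length $i+1$.

The subcircuit for $p$ is therefore true only if a live string of length $n$ satisfies $\phi$. No such string exists when $\phi$ is unsatisfiable. □

PROOF OF THEOREM 3. Let $\phi$ be a 3-CNF formula with $n$ variables, let $c$ be as in Lemma 5, and let $\ell=\lceil\log n\rceil$. Define
$$\sigma_0=0,\qquad \sigma_i=\sigma_{i-1}+1+\lfloor\sigma_{i-1}/c\rfloor,\qquad V_i=2^{\ell(\sigma_i-\sigma_{i-1})}.$$
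Let $t$ be the first index with $\ell\sigma_t\ge\sqrt n$, and let $W=V_1\cdots V_t$. For $i\ge2$ we have $(1+1/c)\sigma_{i-1}\le\sigma_i\le3\sigma_{i-1}$. Hence, for large $n$,
$$t=O(\log n),\qquad \sqrt n\le\log W\le3\sqrt n. \tag{A5}$$

Construct $F_{V_1},\dots,F_{V_t}$ by Lemma 5. Start with $F_{V_t}$, and replace each of its inputs by a separate copy of $F_{V_{t-1}}$. Continue in this way down to $F_{V_1}$. The resulting circuit $F$ has $W$ inputs. Copies on the same level have disjoint inputs, and so
$$\operatorname{opt}(F)=\prod_{i=1}^t\operatorname{opt}(F_{V_i}).$$
This is at most $n^{2t}$ if $\phi$ is satisfiable. Otherwise it exceeds $We^{-t}$, with probability at least $1-t2^{-n}$.

The definition of $\sigma_i$ gives $V_i^c\le2^{c\ell}V_1\cdots V_{i-1}$. There are $V_{i+1}\cdots V_t$ copies of $F_{V_i}$, so together they have at most $2^{c\ell}W$ gates. Thus $F$ has at most $t2^{c\ell}W=n^{O(1)}W$ gates.

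Lemma 3(b) now gives a ranking with $m$ binary ordered attributes, where $W\le m\le n^{O(1)}W$. If $\phi$ is satisfiable, then $Z^*\le n^{2t}$. Otherwise, with high probability, every additive utility function makes more than $We^{-t}$ errors. By (A5),
$$\frac{We^{-t}}{n^{2t}}\ge\frac{m}{2^{O(\log^2n)}}\qquad\text{and}\qquad\log\log m\ge\tfrac12\log n.$$
For a suitable absolute constant $C$, the ratio of the two bounds is therefore at least $m/(\log m)^{C\log\log m}$. A polynomial-time algorithm with this ratio would decide $\phi$ with bounded error in time $W^{O(1)}=2^{O(\sqrt n)}$, contradicting rETH. □

### Satisficing Rules

PROOF OF THEOREM 4. A proposed rule can be checked in polynomial time, so the problem is in NP.

Given a 3-CNF formula, introduce an ordered attribute with levels $0<1<2$ for each literal $\ell$. Let $\bar\ell$ denote the complementary literal. In the following comparisons, all attributes not mentioned have level 0.

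1. For each literal $\ell$, the profile with $(\ell,\bar\ell)=(1,1)$ is preferred to the profile with $(\ell,\bar\ell)=(2,0)$.
2. For each clause, the profile with level 2 on its literals is preferred to the profile with level 1 on its literals.

Convert this list to a ranking with binary attributes, as at the end of the proof of Lemma 3. A satisficing rule reproduces the ranking if and only if some such rule gets every comparison in the list strictly right.

Suppose the formula is satisfiable. Put the false literals first, with levels 1 and 2 pooled. Put the true literals next, with no pooling. If $\ell$ is true, its comparison of type 1 is decided correctly by $\bar\ell$, which comes earlier. If $\ell$ is false, it ties that comparison, and $\bar\ell$ again decides it correctly. Each comparison of type 2 is decided correctly by a true literal.

Conversely, suppose a satisficing rule gets every comparison right. Let $U$ be the set of literals whose attributes separate level 1 from level 2. The comparisons of type 2 show that $U$ meets every clause. The set $U$ cannot contain two complementary literals, because the earlier of the two would reverse its own comparison of type 1. Making the literals in $U$ true therefore satisfies the formula. □
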